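# Double Auctions: Random-Order Instance-Optimal Matching for Word-Sized Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exchange that runs a double auction with dynamic pricing must find a fair matching of the largest volume among $n$ multi-unit bids and asks. The best known algorithms sort the orders, and their $O(n\log n)$ running time is optimal in the worst case. In this work, we study the complexity of each individual order book. We define its *matching entropy* $H$, a number between $0$ and $n\log n$, and give a deterministic algorithm that finds a fair maximum matching in $O(n+H)$ time on a unit-cost RAM. This bound requires that the quantities have at most $n^{1-\varepsilon}$ distinct bit lengths for a fixed $\varepsilon>0$, as $O(\log n)$-bit quantities do. Conversely, on every book presented in random order, every always-correct decision-tree algorithm needs $\Omega(n+H)$ expected steps. This holds even if the algorithm is randomized, is designed for that book, and is told the side of each order and the bit length of its quantity. We also show that the condition on bit lengths cannot be dropped. Under that condition, the upper bound carries over to automated checkers for exchanges.

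## 1 Introduction

Exchanges rely on matching algorithms to clear buy and sell requests, and regulators can run the same algorithms to audit the resulting trades. Garg, Raja, Sarswat, and Singh [5] gave formally verified algorithms for the two standard objectives, together with uniqueness theorems that turn these algorithms into checkers. Both algorithms take $O(n\log n)$ time on $n$ requests. Garg and Sarswat [6] solved the uniform-price problem in linear time and proved that maximum matching needs $\Omega(n\log n)$ time in the worst case.

In this paper, we strengthen the maximum matching theorem of [5] beyond worst-case optimality. Our algorithm meets the same specification but sorts only as much as the given requests require. Under a mild condition on the quantities, it is within a constant factor of the best decision-tree algorithm on *every* set of requests, when these are presented in random order. The proofs are conventional ones and have not been checked in a proof assistant.

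We recall the setting before stating the results.

### 1.1 Overview of Double Auctions

A *bid* offers to buy up to a given quantity at a price no higher than its limit. An *ask* offers to sell up to a given quantity at a price no lower than its limit. Both are called *orders*, and a set $B$ of bids together with a set $A$ of asks is an *order-domain*. A *matching* is a set of transactions that respects all limits and quantities. Two orders that share a transaction are *partners*. Two properties of matchings concern us.

- **Fair:** an order trades only if all orders on its side with better price–time priority trade in full.
- **Maximum:** no matching trades more units. Different transactions may have different prices.

Some order-domains force every ask to trade with a bid of almost the same price, and finding these bids is as hard as sorting. In others, most orders can have distant partners, so coarse price information suffices. Quantities affect this distinction: large orders may have to be located precisely while small orders at the same prices need not be.

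### 1.2 Our Contributions

The *type* of an order $\omega$ consists of its side (bid or ask) and the number $\lfloor\log \mathsf{qty}(\omega)\rfloor$. Logarithms are to base 2. The orders of one type form a *class*, and $m(\omega)$ is the size of the class of $\omega$.

Suppose that $\omega$ trades in a matching $M$, and let $\omega'$ be its partner of closest price. Let $\rho_M(\omega)$ be the number of orders in the class of $\omega$ whose prices lie between those of $\omega$ and $\omega'$, both ends included. The **matching entropy** of $(B,A)$ is

$$H=\min_{M\text{ maximum}}\ \sum_{\omega\text{ trades in }M}\log\frac{m(\omega)}{\rho_M(\omega)} .$$

Since $1\le\rho_M(\omega)\le m(\omega)$, we have $0\le H\le n\log n$, where $n=|B|+|A|$.

We call an order-domain **$\varepsilon$-regular** if its quantities have at most $n^{1-\varepsilon}$ distinct bit lengths. For instance, it is $\frac12$-regular whenever all quantities are below $2^{\sqrt n-1}$. Prices are unrestricted.

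**Maximum matching.** We design an adaptive maximum matching algorithm, $\mathsf{AMM}$, which is given neither $H$ nor $\varepsilon$. Time is measured on the unit-cost RAM of Section 2.3.

> **Theorem 1 (Correctness and Running Time of $\mathsf{AMM}$).** On every admissible order-domain, the deterministic algorithm $\mathsf{AMM}$ outputs a fair maximum matching in $O(n\log n)$ time. For each fixed $\varepsilon>0$, it takes $O(n+H)$ time on $\varepsilon$-regular order-domains.

On such order-domains, for example, the time is $O(n\log(k+1))$ whenever some maximum matching uses at most $k\ge1$ transaction prices (Section 7.1).

**Lower bounds for every order-domain.** A *query algorithm* is told the type of each input order. It may ask arbitrary questions about the input, each with at most three possible answers, and it must report which pairs of orders trade in a maximum matching. A *volume algorithm* reports only the maximum volume and accesses prices only through comparisons. Both may be randomized but must always be correct. The *cost* of a run is $n$ plus the number of questions and reported pairs.

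> **Theorem 2 (Entropy Lower Bound).** Let any admissible order-domain be presented in uniformly random order. Every query algorithm and every volume algorithm has cost greater than $H/40$ with probability at least $1-2^{-n}$, and has expected cost at least $(n+H)/81$.

$\mathsf{AMM}$ is itself a query algorithm, and the two theorems combine as follows.

> **Corollary 1 (Instance Optimality).** Fix $\varepsilon>0$. On every $\varepsilon$-regular admissible order-domain, the running time of $\mathsf{AMM}$ on the worst input order is at most a constant times the expected cost of any query algorithm on a random input order.

**Necessity of regularity.** Without a bound on the number of bit lengths, no query algorithm has this property.

> **Theorem 3 (Many Bit Lengths).** For each $n$ divisible by 4, there is a family of admissible order-domains with $n$ orders, $n/2$ distinct bit lengths, and $H=0$, with the following properties. For each member, some query algorithm has cost $O(n)$ on all input orders. For each query algorithm, some member forces expected cost $\Omega(n\log n)$ on a random input order.

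**Automated checkers.** Combining Theorem 1 with the uniqueness theorems of [5] gives an adaptive checker.

> **Theorem 4 (Adaptive Checker).** Fix $\varepsilon>0$. Given an $\varepsilon$-regular admissible order-domain and a set $M$ of transactions that point to their orders, one can decide in $O(n+|M|+H)$ time whether $M$ is a fair maximum matching.

### 1.3 Related Work

Zhao, Zhang, Khan, and Perrussel [10] studied maximum matchings for single-unit orders. Niu and Parsons [9] solved that case in $O(n\log n)$ time and proved the demand-supply inequality. Multi-unit orders were treated by Natarajan, Sarswat, and Singh [8] and by Garg, Raja, Sarswat, and Singh [5]. The first sentence of Theorem 1 is the guarantee they give for their algorithm $\mathsf{MM}$ [5, Theorem 4].

The closest work on complexity is that of Garg and Sarswat [6]. They replace sorting by median splitting for uniform prices, sharpen the demand-supply inequality, and prove the worst-case lower bound mentioned above. Theorem 2 gives such a bound on particular order-domains (Proposition 1) and also applies to all the others.

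The term instance optimality is due to Fagin, Lotem, and Naor [3]. We use the random-order version introduced by Afshani, Barbay, and Chan [1] for geometric problems, with one difference: the types of the orders are public. From [1] we also take the plan of minimizing an entropy over certificates and charging work to it level by level. That paper contains a counting proof of an instance lower bound for planar maxima as well. Splitting at medians only on demand goes back at least to deferred data structuring [7]. What is new here is the entropy of a matching, the rule that coordinates splitting among orders of different magnitudes, and the proofs that relate the two.

### Organization of the Paper

Section 2 fixes the definitions and the model. Section 3 proves the form of the demand-supply inequality that we need. Section 4 describes the $\mathsf{Refine}$ procedure, which partially sorts the orders. Section 5 turns its output into a matching and proves Theorem 1. Section 6 proves Theorems 2 and 3. Section 7 proves Theorem 4 and gives examples.

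## 2 Preliminaries

The auction terminology follows [5].

### 2.1 Orders

An order $\omega$ has an id, a timestamp, a quantity $\mathsf{qty}(\omega)\ge1$, and a price $\mathsf{price}(\omega)$, all natural numbers. An order-domain is **admissible** if ids and timestamps are distinct on each side. All order-domains below are admissible and have $n\ge2$ orders. We write $\mathsf{Vol}(\Omega)$ for the total quantity of a set $\Omega$ of orders.

Of two bids, the one with the higher price is more **competitive**. Of two asks, it is the one with the lower price. Ties go to the earlier timestamp.

We picture all orders on a **line**, with prices increasing from left to right. Among orders of equal price, the asks come first, by increasing timestamp, and the bids follow, by decreasing timestamp. Thus asks become more competitive towards the left and bids towards the right. An ask $a$ lies left of a bid $b$ exactly when $\mathsf{price}(a)\le\mathsf{price}(b)$. Reflecting the line exchanges the roles of asks and bids.

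The algorithm does not construct the line, but it can tell in constant time which of two orders lies further left. The line has $n+1$ **gaps** $g=0,\dots,n$, where gap $g$ has exactly $g$ orders to its left.

### 2.2 Transactions and Matchings

A transaction consists of a bid $b$, an ask $a$, a positive integer quantity, and a price in $[\mathsf{price}(a),\mathsf{price}(b)]$. For a set $M$ of transactions, $\mathsf{Qty}(M,\omega)$ is the total quantity of those that involve $\omega$, and $\mathsf{Vol}(M)$ is the total quantity of all of them.

The set $M$ is a **matching** if $\mathsf{Qty}(M,\omega)\le\mathsf{qty}(\omega)$ for all $\omega$. It is **maximum** if no matching has a larger volume. It is **fair** if $\mathsf{Qty}(M,\omega)>0$ implies $\mathsf{Qty}(M,\omega')=\mathsf{qty}(\omega')$ for every more competitive order $\omega'$ on the same side.

### 2.3 Model of Computation

The input is an array of $n$ **slots**. An **arrangement** of an order-domain places one order in each slot. Its **pattern** is the resulting sequence of types.

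For upper bounds we use a RAM with unit-cost comparisons, additions, subtractions, shifts, and bit-length computations. The last operation takes constant time on the standard word RAM [4]. Our numbers have only $O(\log n)$ more bits than the input numbers. Bucketing by bit length, with lazily initialized buckets, forms the classes in $O(n)$ time. Medians are found in linear time [2]. So are weighted quantiles, by repeatedly splitting at the median and keeping one half.

For lower bounds, a deterministic **query algorithm** has one decision tree for each pattern. An internal node evaluates an arbitrary function of the input with at most three values. A leaf lists pairs of slots. On every admissible input, this list must include all pairs that trade in some maximum matching. Fairness, transaction quantities, and transaction prices are not required.

The model includes every RAM algorithm whose memory addresses depend only on the types and on the outcomes of its branches, whatever arithmetic it performs. $\mathsf{AMM}$ is of this kind. The term $n$ in the cost pays for reading the pattern.

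In a **volume algorithm**, each node either compares the prices in two slots, with outcome $<$, $=$, or $>$, or asks a question of the above kind whose answer is independent of the prices. The output must be the maximum volume. It may depend on the leaf reached and on all input data other than the prices.

A randomized algorithm of either kind is a distribution over correct deterministic ones.

## 3 Demand-Supply Inequality

For a gap $g$, let $\mathsf{cut}(g)$ be the volume of the asks left of $g$ plus the volume of the bids right of $g$. Put

$$V=\min_g\mathsf{cut}(g),\qquad \mathsf{slack}(g)=\mathsf{cut}(g)-V .$$

The next lemma is the demand-supply inequality of [9, 5, 6] with a remainder term retained.

**Lemma 1.** *Let $M$ be a matching and $g$ a gap. Let $I$ be the set of asks left of $g$ that have no partner left of $g$. Then*

$$\mathsf{Vol}(M)+\mathsf{Vol}(I)\le\mathsf{cut}(g).$$

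*The same holds for the set of bids right of $g$ that have no partner right of $g$.*

*Proof.* The transactions whose bid is right of $g$ have total quantity at most the volume of the bids right of $g$. In any other transaction, both orders are left of $g$, so the ask is not in $I$. These transactions have total quantity at most the volume of the asks left of $g$ minus $\mathsf{Vol}(I)$. Adding the two bounds gives the first claim. The second is symmetric. ∎

In particular, no matching has volume above $V$. Section 5 constructs one of volume $V$.

## 4 The Refine Algorithm

$\mathsf{Refine}$ splits the classes at medians until their pieces determine $V$. An unsplit piece leaves $\mathsf{cut}$ uncertain between its extreme orders, which is harmless where the slack is large. There are two difficulties: the slack is not known in advance, and many classes contribute uncertainty at the same gap. We handle both by processing the pieces in a suitable order.

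### 4.1 Cells and Priorities

Each class is a **cell** of depth 0. A cell with $s\ge2$ orders is called **proper**. Its leftmost $\lfloor s/2\rfloor$ orders and its remaining $\lceil s/2\rceil$ orders form its two children, whose depth is one greater. A cell **spans** a gap if it has orders on both sides of that gap.

Let $K$ be a class of $m$ orders with quantities in $[2^c,2^{c+1})$, and put

$$y_K=c+\lceil\log m\rceil+2 .$$

A cell of $K$ at depth $\ell$ has $\lfloor m/2^\ell\rfloor$ or $\lceil m/2^\ell\rceil$ orders. Hence every proper cell $C$ at depth $\ell$ satisfies

$$2^\ell<m,\qquad \frac m{2^{\ell+1}}<|C|<\frac{2m}{2^\ell},\qquad 2^{y_K-\ell-4}<\mathsf{Vol}(C)<2^{y_K-\ell}. \tag{1}$$

The last pair of inequalities uses $2^{y_K-3}<m2^c\le2^{y_K-2}$.

The **rank** $r_K$ is the number of classes on the same side as $K$ that have the same value of $y$ and smaller quantities. The **priority** of a proper cell $C$ of $K$ at depth $\ell$ is

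$$\mathsf{prio}(C)=y_K+r_K-\lfloor\ell/2\rfloor .$$

The priority exceeds $\log\mathsf{Vol}(C)$ by about $r_K+\ell/2$. By the next lemma, this excess makes the uncertainty summable over all classes, and the ranks are small on average.

**Lemma 2.**

*(a) Any set of proper cells of priority at most $\tau$, taken from distinct classes, has total volume at most $24\cdot2^\tau$.*

*(b) $\sum_K|K|\,r_K\le4n$.*

*Proof.* (a) By (1), a cell with priority $p$, class rank $r$, and depth $\ell$ has volume below $2^{p-r-\lceil\ell/2\rceil}$. The triple $(p,r,\ell)$ determines $y$. The side, $y$, and $r$ in turn determine the class. So each triple occurs at most once per side, and the total volume is at most

$$2\sum_{p\le\tau}2^p\sum_{r\ge0}2^{-r}\sum_{\ell\ge0}2^{-\lceil\ell/2\rceil}=2\cdot2^{\tau+1}\cdot2\cdot3 .$$

(b) Let $K_0,K_1,\dots$ be the classes with a given side and a given value of $y$, indexed by rank. Along this list $c$ strictly increases, so $\lceil\log|K_r|\rceil$ strictly decreases. Thus $|K_r|\le2^{1-r}|K_0|$, and $\sum_r r|K_r|\le4|K_0|$. Summing over all such lists gives the claim. ∎

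### 4.2 The Procedure

$\mathsf{Refine}$ maintains a partition $P$ of the orders into cells. Let $\mathsf{low}(g)$ be the total volume of the ask cells of $P$ that lie entirely left of $g$ and the bid cells of $P$ that lie entirely right of $g$. Then

$$0\le\mathsf{cut}(g)-\mathsf{low}(g)\le\sum_{C\in P\text{ spans }g}\mathsf{Vol}(C). \tag{2}$$

This sum contains at most one cell of each class. Replacing a cell by its children never decreases $\mathsf{low}$.

**Algorithm 1: The Refine Algorithm**

```
function Refine(Bids B, Asks A)
    P ← the set of classes
    Q ← the proper cells of P
    while Q is not empty
        remove from Q a cell C of largest priority;  τ ← prio(C)
        μ ← the minimum of low(g) over all gaps g
        if C spans a gap g with low(g) ≤ μ + 48·2^τ
            split C: replace it in P by its two children,
                     and add the proper children to Q
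        else
            retire C: it stays in P and is not examined again
    return P
```

Each cell enters $Q$ at most once, so the procedure terminates.

**Lemma 3.**

*(a) When $\mathsf{Refine}$ terminates, $\min_g\mathsf{low}(g)=V$.*

*(b) Every cell $C$ that is split spans a gap $g$ with $\mathsf{slack}(g)\le72\cdot2^{\mathsf{prio}(C)}$.*

*Proof.* By (2), we always have $\mu\le V$. We first establish the following invariant.

**Claim.** *If a retired cell $D$ spans $g$, then $\mathsf{low}(g)>V+24\cdot2^{\mathsf{prio}(D)}$.*

Since $\mathsf{low}$ never decreases, it suffices to check this at the moment a cell is retired. Assume the claim at the start of an iteration that examines a cell $C$ of priority $\tau$, and let $g$ be any gap.

If a retired cell spans $g$, then $\mathsf{low}(g)>V$. Otherwise, every cell of $P$ that spans $g$ is $C$ or belongs to $Q$, and so has priority at most $\tau$. Then (2) and Lemma 2(a) give $\mathsf{low}(g)\ge V-24\cdot2^\tau$.

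Hence $\mu\ge V-24\cdot2^\tau$. If $C$ is now retired, every gap that it spans has $\mathsf{low}(g)>\mu+48\cdot2^\tau\ge V+24\cdot2^\tau$. This proves the claim.

**Proof of (a).** At termination, every proper cell of $P$ is retired. A gap spanned by such a cell has $\mathsf{low}(g)>V$. Any other gap has $\mathsf{low}(g)=\mathsf{cut}(g)\ge V$. By (2), the minimum is also at most $V$.

**Proof of (b).** When a cell $C$ of priority $\tau$ is split, it spans a gap $g$ with $\mathsf{low}(g)\le V+48\cdot2^\tau$. By the claim, no retired cell of priority $\tau+1$ or more spans $g$. So all cells of $P$ that span $g$ have priority at most $\tau$. By (2) and Lemma 2(a),

$$\mathsf{cut}(g)\le\mathsf{low}(g)+24\cdot2^\tau\le V+72\cdot2^\tau. \qquad ∎$$

### 4.3 Running Time

Call a cell $C$ **tight** if it spans a gap $g$ with $\mathsf{slack}(g)<\mathsf{Vol}(C)$. Define

$$\Psi=\sum_{C\text{ tight}}|C|,$$

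where the sum is over cells of all classes and all depths. This number depends only on the order-domain.

**Lemma 4.** *The running time of $\mathsf{Refine}$ and the final value of $|P|\log n$ are both $O(n\log n)$. For fixed $\varepsilon>0$, both are $O(n+\Psi)$ on $\varepsilon$-regular order-domains.*

*Proof.* Let $t$ be the number of classes and $S$ the number of splits. Let $R$ be the sum of $|C|$ over all split cells $C$. At the end, $|P|=t+S$.

**Step 1: The time is $O(n+R+(t+S)\log n)$.** Forming the classes and computing their ranks takes $O(n+t\log n)$ time. Splitting $C$, and finding the volumes and extreme orders of its children, takes $O(|C|)$ time. We keep $Q$ in a heap.

To represent $\mathsf{low}$, store $+\mathsf{Vol}(C)$ at the rightmost order of each ask cell of $P$, and $-\mathsf{Vol}(C)$ at the leftmost order of each bid cell. Then $\mathsf{low}(g)$ equals $\mathsf{Vol}(B)$ plus the sum of the values stored left of $g$.

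Keep these values in a balanced search tree ordered along the line. Each node records the sum and the smallest prefix sum of its subtree. An update takes $O(\log n)$ time. So does minimizing $\mathsf{low}$ over all gaps, or over the gaps between two given orders. Each of the $t+2S$ cells created causes $O(1)$ heap and tree operations, which proves Step 1.

Since $R\le n\lceil\log n\rceil$ and $t+S\le n$, the first assertion of the lemma follows.

**Step 2: $R\le30n+2\Psi$.** Let $C$ be a split cell of class $K$ at depth $\ell$, and put $\ell'=\lfloor\ell/2\rfloor-r_K-11$. If $\ell'\ge0$, let $C'$ be the ancestor of $C$ at depth $\ell'$. By (1),

$$\mathsf{Vol}(C')>2^{y_K-\ell'-4}=128\cdot2^{\mathsf{prio}(C)} .$$

The cell $C'$ spans the gap provided by Lemma 3(b), so $C'$ is tight.

Each value of $\ell'$ arises from two values of $\ell$, and $2r_K+22$ values of $\ell$ give $\ell'<0$. Hence an order of $K$ that lies in $j$ tight cells lies in at most $2j+2r_K+22$ split cells. Sum this over all orders and apply Lemma 2(b).

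**Step 3: If the order-domain is $\varepsilon$-regular, then $(t+S)\log n=O(n+R)$.** As $t\le2n^{1-\varepsilon}$, we have $t\log n=O(n)$. We divide the splits into three kinds.

1. The classes with fewer than $n^{\varepsilon/2}$ orders hold at most $2n^{1-\varepsilon/2}$ orders in total. They undergo at most that many splits, and so contribute $O(n)$ to $S\log n$.

2. A split cell with $|C|\ge n^{\varepsilon/4}$ has $\log n=O(|C|)$. Such cells contribute $O(R)$.

3. Any remaining split cell has fewer than $n^{\varepsilon/4}$ orders and belongs to a class with at least $n^{\varepsilon/2}$ orders. By (1), its depth satisfies $\ell+1>\frac\varepsilon4\log n$. Let $Z$ be the union of these cells. All their ancestors were split, so $R\ge|Z|\cdot\frac\varepsilon4\log n$. The cells are internal nodes of a binary forest whose leaves partition $Z$, so there are at most $|Z|$ of them. They contribute $O(R)$.

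The three steps give the second assertion. ∎

## 5 Maximum Matching Algorithm

Once $V$ is known, fairness determines how much each order must trade. If $V=0$, we output the empty matching. Assume now that $V>0$, and note that $V\le\mathsf{cut}(n)=\mathsf{Vol}(A)$ and $V\le\mathsf{cut}(0)=\mathsf{Vol}(B)$.

On each side, hand out $V$ units in decreasing order of competitiveness, filling each order before moving to the next. Let $x(\omega)$ be the number of units that $\omega$ receives. Let $a^*$ and $b^*$ be the least competitive ask and bid that receive a unit. Weighted selection finds $a^*$, $b^*$, and $x$ in $O(n)$ time.

To pair the orders without further splitting, we give each cell of $P$ an **anchor**.

- For an ask cell, it is the cell's rightmost order or $a^*$, whichever lies further left.
- For a bid cell, it is the cell's leftmost order or $b^*$, whichever lies further right.

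An anchor is on the same side of the market as its cell. So an ask cell and a bid cell never share an anchor.

**Algorithm 2: The AMM Algorithm**

```
function AMM(Bids B, Asks A)
    P ← Refine(B, A);  V ← the minimum of low(g) over all gaps g
    if V = 0 return ∅
    compute x, a*, b* and the anchors;  M ← ∅
    for each cell C of P, by anchor from left to right
        for each order ω of C with x(ω) > 0
            if ω is an ask
                push ω on a stack, with x(ω) unsold units
            else
                while ω has bought fewer than x(ω) units
                    a ← the top of the stack
                    q ← min(unsold units of a, units ω still needs)
                    add to M a transaction (ω, a, q, price(a))
                    pop a if it has no unsold units left
    return M
```

**Lemma 5.** *$\mathsf{AMM}$ outputs a fair matching of volume $V$. After $\mathsf{Refine}$, it takes $O(n+|P|\log n)$ time.*

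*Proof.* We first show that the stack never runs out. Consider the processing of a bid cell, and let $g$ be the gap immediately right of its anchor. Then $b^*$ is left of $g$.

Let $X$ be the sum of $x$ over the ask cells anchored left of $g$. Let $Y$ be the sum of $x$ over the bid cells anchored right of $g$. So far, $X$ units have been pushed. At most $V-Y$ units are requested up to the end of the current cell. It therefore suffices to show that $X+Y\ge V$.

If $a^*$ is left of $g$, then $X=V$. Suppose instead that $a^*$ is right of $g$. Each ask cell entirely left of $g$ is then completely filled by $x$ and is anchored left of $g$. Each bid cell entirely right of $g$ lies right of $b^*$, so it is completely filled and is anchored right of $g$. Hence $X+Y\ge\mathsf{low}(g)\ge V$ by Lemma 3(a).

An ask with $x>0$ lies at or left of its anchor, and a bid with $x>0$ lies at or right of its anchor. So in every transaction the ask is left of the bid, and the transaction price is valid.

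Each bid $b$ buys exactly $x(b)$ units, for a total of $V$. Thus each ask $a$ sells exactly $x(a)$ units. The output is a matching, and it is fair by the definition of $x$.

Sorting the anchors takes $O(|P|\log n)$ time. Each transaction exhausts the allocation of some order, so the loops take $O(n)$ time. ∎

By Lemmas 1 and 5, the maximum volume is $V$. It remains to compare $\Psi$ with the entropy.

**Lemma 6.** *Every order-domain satisfies $\Psi\le48n+5H$.*

We derive the main theorem from this lemma and then return to the lemma.

*Proof of Theorem 1.* By Lemmas 1 and 5, the output is fair and maximum. By Lemmas 4 and 5, the time is always $O(n\log n)$, and it is $O(n+\Psi)$ on $\varepsilon$-regular order-domains. Lemma 6 turns the latter bound into $O(n+H)$. ∎

*Proof of Lemma 6.* Let $M$ be a maximum matching that attains $H$. By symmetry, it suffices to treat an ask class $K$. Let its orders be $a_1,\dots,a_m$ from left to right, with quantities in $[2^c,2^{c+1})$.

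For an ask $a\in K$ that trades in $M$, let $d(a)$ count the orders of $K$ on the line from $a$ (included) up to the leftmost partner of $a$. All sums over $a$ below range over these asks.

**Step 1: Tight cells force nearby partners.** Fix a depth $\ell$ with $2^\ell<m$, and put $s=\lceil m/2^\ell\rceil$. Let $N_\ell$ be the number of trading asks $a\in K$ with $d(a)\le4s$.

For each tight cell $C$ of $K$ at depth $\ell$, choose a gap $g$ that it spans with

$$\mathsf{slack}(g)<\mathsf{Vol}(C)<2s\cdot2^c .$$

Let $a_i$ be the last order of $K$ left of $g$. Then $a_i\in C$, and we call $i$ the *index* of $C$.

By Lemma 1, fewer than $2s$ of the asks $a_1,\dots,a_i$ lack a partner left of $g$. So if $i\ge4s$, at least $2s$ asks in the window $a_{i-4s+1},\dots,a_i$ have such a partner. Each of them has $d\le4s$.

Among the indices that are at least $4s$, choose a maximal set whose members differ pairwise by at least $4s$. Their windows are disjoint, so at most $N_\ell/(2s)$ indices are chosen.

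Every index is below $4s$ or is at distance less than $4s$ from a chosen one, and a cell has at most $s$ orders. Hence if $a_j$ lies in a tight cell of depth $\ell$, then either $j<5s$ or $j$ is at distance less than $5s$ from a chosen index. The number of orders in tight cells of depth $\ell$ is therefore at most

$$5s+10s\cdot\frac{N_\ell}{2s}=5s+5N_\ell .$$

**Step 2: Summing over the depths.** Since $s<2m/2^\ell$, the terms $5s$ sum to at most $20m$. An ask $a$ is counted in $N_\ell$ only if $d(a)<8m/2^\ell$, which holds for at most $4+\log(m/d(a))$ depths. So the contribution of $K$ to $\Psi$ is at most

$$40m+5\sum_a\log\frac m{d(a)}. \tag{3}$$

**Step 3: Equal prices.** Suppose that $u$ orders of $K$ have the same price as $a$, and that $a$ is the $j$-th of them from the right. All asks priced at most as high as a bid lie left of that bid. Hence $d(a)\ge j$ and

$$\rho_M(a)=d(a)+u-j\le d(a)\cdot\frac uj .$$

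Over these $u$ orders, the terms $\log(\rho_M(a)/d(a))$ sum to at most $\log(u^u/u!)\le u\log e$. Since $5\log e<8$, expression (3) is at most $48m+5\sum_a\log(m/\rho_M(a))$. Summing over all classes proves the lemma. ∎

**Remark.** Theorem 2, applied to $\mathsf{AMM}$, gives $n+H=O(n+\Psi)$ on $\varepsilon$-regular order-domains. On these, the explicit quantity $n+\Psi$ therefore equals $n+H$ up to a factor depending only on $\varepsilon$.

## 6 Lower Bounds

In this section, we show that the information identifying a maximum matching fits only a small fraction of the arrangements. Fix an order-domain and a pattern. There are $N=\prod_K|K|!$ arrangements with this pattern.

Let $G$ be a directed graph on the slots. We say that $G$ **supports** an arrangement if there are a maximum matching $M$ and an acyclic subgraph $G'$ of $G$ such that:

1. prices do not decrease along the arcs of $G'$;
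2. for each transaction of $M$, there is a path in $G'$ from the slot of its ask to the slot of its bid.

Both $M$ and $G'$ may depend on the arrangement.

**Lemma 7.** *A graph with $E$ arcs supports at most $N\cdot2^{E+5n-H/4}$ arrangements of the given pattern.*

As before, we deduce the theorem before proving the lemma.

*Proof of Theorem 2.* Condition on the pattern and on the random choices of the algorithm. The input is then uniform among $N$ arrangements, and the algorithm is a fixed decision tree. To each leaf we attach a graph that supports every arrangement reaching that leaf.

**Query algorithms.** For each listed pair of an ask slot and a bid slot, take an arc from the former to the latter. On an arrangement that reaches the leaf, the pairs trading in some maximum matching are all listed. They form the required subgraph $G'$.

**Volume algorithms.** Take an arc $u\to v$ whenever a comparison on the path to the leaf showed that the price in slot $u$ is at most the price in slot $v$. An equality gives both arcs.

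Given an arrangement that reaches the leaf, build a flow network. Give these arcs infinite capacity. Join a source to each ask slot, and each bid slot to a sink, with the quantity of the order as the capacity.

Suppose that the maximum flow is less than $V$. By the max-flow min-cut theorem, there is a set $U$ of slots, with no comparison arc leaving it, such that

$$\mathsf{Vol}(\text{asks outside }U)+\mathsf{Vol}(\text{bids in }U)<V .$$

Add to every price in $U$ the same number, larger than all prices. Every comparison made between $U$ and its complement had found the price in $U$ strictly higher. So the new input reaches the same leaf and yields the same output $V$. But in the new input, no ask in $U$ can trade with a bid outside $U$. Its maximum volume is thus less than $V$, which contradicts correctness.

Hence there is an integral flow of value $V$. Cancel its cycles and decompose it into paths. The paths define a maximum matching, and the comparison arcs that carry flow form the required $G'$.

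**Counting leaves.** Put $T=H/40$. If $T<n$, the cost always exceeds $T$. Otherwise, the runs of cost at most $T$ end in at most $3^T$ leaves, and the graph of each such leaf has at most $2T$ arcs. By Lemma 7, these runs have probability at most

$$3^T\cdot2^{2T+5n-10T}\le2^{-T}\le2^{-n}.$$

The expected cost is therefore at least $H/80$. It is also at least $n$, and so it is at least $(n+H)/81$. ∎

*Proof of Lemma 7.* Consider a supported arrangement, with its $M$ and $G'$. The sum in the definition of $H$ is at least $H$ for $M$. So either the asks or the bids contribute at least $H/2$. We count the arrangements of the first kind. The second kind is symmetric, with the arcs and the price order reversed.

Let $u$ be the slot of a trading ask $a$, and let $b$ be a partner of $a$ of lowest price. Let $u\to f(u)$ be the first arc of a path in $G'$ from $u$ to the slot of $b$. The price in slot $f(u)$ lies in $[\mathsf{price}(a),\mathsf{price}(b)]$. Put

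$$k(u)=\left\lfloor\log\frac{m(a)}{\rho_M(a)}\right\rfloor .$$

On all other slots, leave $f$ undefined and put $k=0$. The total $\|k\|=\sum_uk(u)$ is at least $H/2-n$.

We now bound the number of arrangements that give a particular pair $(f,k)$. Since $G'$ is acyclic, we can fill the slots in a sequence, depending only on $f$, in which $f(u)$ always precedes $u$. The pattern fixes the class of each slot.

Consider a slot $u$ whose class has $m$ orders. If $f(u)$ is undefined, there are at most $m=m2^{-k(u)}$ choices for its content. Otherwise, the price $p$ in slot $f(u)$ is already known. List the orders of the class that have price at most $p$ by decreasing price, breaking ties by id. The order $a$ in slot $u$, and every order before it in this list, has a price in

$$[\mathsf{price}(a),p]\subseteq[\mathsf{price}(a),\mathsf{price}(b)].$$

So $a$ is among the first $\rho_M(a)\le m2^{-k(u)}$ entries, and again there are at most $m2^{-k(u)}$ choices.

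Since $m^m\le3^mm!$, the number of arrangements that give $(f,k)$ is at most

$$2^{-\|k\|}\prod_K|K|^{|K|}\le2^{-\|k\|}\,3^nN .$$

The map $f$ is determined by a subset of the arcs of $G$, so there are at most $2^E$ choices for it. For $k$ we have

$$\sum_{k:\ \|k\|\ge H/2-n}2^{-\|k\|}\le2^{n/2-H/4}\Big(\sum_{j\ge0}2^{-j/2}\Big)^n\le5^n\,2^{-H/4}.$$

Counting both kinds, at most $2\cdot2^E\cdot15^n\cdot2^{-H/4}N\le N\cdot2^{E+5n-H/4}$ arrangements are supported. ∎

We next show that the regularity condition cannot be removed.

*Proof of Theorem 3.* Let $n=4k$. For each permutation $\pi$ of $\{1,\dots,k\}$, form the following order-domain, with any distinct ids and timestamps.

- For each $i\le k$, there are a *large* ask at price $4i$ and a large bid at price $4i+3$, both of quantity $2^{k+i}$.
- For each $j\le k$, there are a *small* bid at price $4\pi(j)+1$ and a small ask at price $4\pi(j)+2$, both of quantity $2^j$.

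All classes are singletons, so $H=0$. An algorithm designed for $\pi$ identifies the orders by their types and confirms the expected price order with $n-1$ comparisons. It then finds a maximum matching of the sorted input in linear time. If the confirmation fails, it runs $\mathsf{AMM}$.

Call the four orders with prices in $[4i,4i+3]$ group $i$. Each group can trade in full within itself, so a maximum matching trades all orders in full. The bids of the first $i$ groups can buy only from the asks of those groups, and they exhaust these asks. Hence every transaction stays within a group. In particular, small bid $j$ must trade with large ask $\pi(j)$.

All members of the family have the same types. Fix a pattern and the random choices of a query algorithm. A correct list of pairs contains a subset that determines $\pi$, so a list of at most $T$ pairs is correct for at most $2^T$ permutations. Thus at most $3^T2^T$ permutations are handled at cost at most $T$.

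For $T=\log_6(k!/2)=\Omega(n\log n)$, at least half of the permutations therefore cost more than $T$. Averaging over the patterns and the random choices gives a permutation with expected cost at least $T/2$. ∎

## 7 Automated Checkers

We use the checking method of [5], with $\mathsf{AMM}$ as the reference program. It rests on two results of that paper about matchings over an admissible order-domain.

- Two fair matchings of equal volume give every order the same traded quantity [5, Theorem 5].
- A matching that gives every order the same traded quantity as some fair matching is itself fair [5, Theorem 6].

*Proof of Theorem 4.* In $O(n+|M|)$ time, check each transaction, compute $\mathsf{Qty}(M,\omega)$ for all $\omega$, and reject if $M$ is not a matching. Then compute $M^*=\mathsf{AMM}(B,A)$. Accept exactly when $\mathsf{Qty}(M,\omega)=\mathsf{Qty}(M^*,\omega)$ for all $\omega$.

A fair maximum matching is accepted by the first result above. An accepted matching has volume $V$, and it is fair by the second result. The time bound follows from Theorem 1. ∎

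### 7.1 Demonstration: Easy and Hard Order-Domains

We close by evaluating the bounds on two families. The first covers the whole range from linear time to $n\log n$.

**Proposition 1.** *If some maximum matching uses at most $k\ge1$ distinct transaction prices, then $H\le n\log(ek)$. If $2k$ divides $n$, there is such an order-domain with unit quantities and $H=n\log k$.*

*Proof.* Let $M$ be such a matching, and consider an ask class of size $m$. Assign each of its trading asks to the smallest transaction price of $M$ that is at least the ask's own price. This forms at most $k$ groups.

All partners of the asks in a group have prices at least the price of that group. So the $j$-th ask of a group from the right has $\rho_M\ge j$. A group of $u$ asks therefore contributes at most $\log(m^u/u!)\le u\log(em/u)$. This function of $u$ is concave and increasing on $[0,m]$, so the class contributes at most $m\log(ek)$. Bid classes are symmetric.

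For the second claim, place $n/(2k)$ unit asks and equally many unit bids at each of $k$ prices. A maximum matching trades all orders, which forces partners to have equal prices. Every order then has $m=n/2$ and $\rho_M=n/(2k)$. ∎

The second family places no limit on the number of transaction prices. It asks only that $\mathsf{cut}$ grow at a polynomial rate away from one region of the line.

**Proposition 2.** *Fix $\alpha,\beta,\varepsilon>0$, and let $W=\mathsf{Vol}(B)+\mathsf{Vol}(A)$. Suppose that an $\varepsilon$-regular order-domain has a gap $g_0$ such that*

$$\mathsf{slack}(g)\ge\alpha W\left(\frac{|g-g_0|}n\right)^{\beta}\qquad\text{whenever }|g-g_0|\ge\frac n{\log n}.$$

*Then $\mathsf{AMM}$ runs in $O(n)$ time on it.*

*Proof.* By the bound on $|C|$ in (1), a proper cell of depth $\ell$ has volume below $4W/2^\ell$. If it is tight, it therefore spans a gap whose distance from $g_0$ is at most

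$$D_\ell=\frac n{\log n}+n\left(\frac4{\alpha2^\ell}\right)^{1/\beta}.$$

In each class, set aside the leftmost and the rightmost tight cell of depth $\ell$. By (1), the cells set aside hold at most $4n/2^\ell$ orders in total. Every other tight cell of depth $\ell$ lies between two gaps within distance $D_\ell$ of $g_0$. These cells hold at most $2D_\ell$ orders in total.

Summing over $\ell<\log n$ gives $\Psi=O(n)$. The claim now follows from Lemmas 4 and 5. ∎
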